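\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}
\newcommand{\Enc}{\operatorname{Enc}}
\newcommand{\Emb}{\operatorname{Emb}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Kernel Methods for the Population Wasserstein Barycenter Problem Cannot Beat a Look-Up Table}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether the population Wasserstein barycenter of random measures on $n$ points can be found by kernel methods, without solving a transport problem for each incoming measure. We show that in the worst case no kernel is substantially better than a table indexed by a net of the simplex. The first result concerns methods that see the distribution through kernel mean embeddings and may redesign the kernel any constant number of times. For every $\delta>0$, such methods need the embeddings to precision $\exp(-n^{1-\delta})$ in order to reach accuracy $n^{-\delta}$. The second result gives the exact exponent for a single kernel and the cost $|x-y|^p$, $1\le p\le2$, in dimension $d\ge4$. At accuracy $\eps$, both the inverse precision of the embedding and the radius needed by the kernel saddle-point formulation are $\exp(\eps^{-d/p+o(1)})$. We also obtain exponential lower bounds on regular grids, including planar ones.
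\end{abstract}

The population Wasserstein barycenter \cite{AC} of a random measure $\xi$ on $n$ points minimizes the expected transport cost $\E\W(r,\xi)$ over the simplex. Stochastic mirror descent finds an $\eps$-solution from $O(\eps^{-2}\log n)$ samples \cite{NJLS,Dv}, but it solves a new transport problem for each of them.

Tiapkin, Gasnikov and Dvurechensky \cite{TGD} asked whether these inner problems can be avoided. They rewrite the barycenter problem as a saddle-point problem whose dual variable assigns a Kantorovich potential to every measure. Following an idea of \cite{GCPB}, they search for this function in a ball of a reproducing kernel Hilbert space (RKHS). Their complexity bound is polynomial in $n$, $1/\eps$ and the radius of a ball that contains a good potential function. How large this radius must be is left open, and their guarantee depends on it. Predicting potentials from measures is also the aim of amortized optimal transport \cite{Amos}. We are thus led to the following question.

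\textit{Is there any kernel, possibly tailored to the cost and even retrained a few times on the data, that makes the population barycenter problem tractable?}

One kernel always works: cut the simplex into small cells and store one entry per cell. We prove that this look-up table is essentially optimal in the worst case. Theorem~\ref{th:rounds} shows it for a metric cost and any constant number of adaptively chosen kernel mean embeddings. Theorem~\ref{th:euclid} treats a single kernel and Euclidean costs. It determines the exponent of the radius in \cite{TGD}, and of the precision with which a mean embedding must be known.

Known obstructions to linearizing transport distances concern metric embeddings \cite{NS,ANN} and sketches of the distance \cite{AKR}. They do not bound the RKHS norm needed for an additive approximation, and they do not address minimizers. Our adaptive model is a version of the statistical query model \cite{Kearns}. In that model, Daniely and Feldman \cite{DF1} and Dagan and Feldman \cite{DF2} proved exponential lower bounds for non-adaptive algorithms for other learning problems. Niles-Weed and Rigollet \cite{NWR} proved a statistical query lower bound for estimating one high-dimensional distance. The closest work on the combinatorial side is by Behnezhad, Roghani and Rubinstein \cite{BRR}. They use a layered graph to show that the query complexity of estimating the size of a maximum matching is superpolynomial in $1/\eps$. A query lower bound does not control RKHS norms, for which we need to match moments exactly.

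Our main tool is a secret sharing scheme that a flow network can decode with almost no loss of capacity. Its basic gate is modeled on visual cryptography and bounded indistinguishability \cite{NSh,BIVW}. Its iteration is in the spirit of the degree amplification of Bun and Thaler \cite{BT}. We pass from moments to kernels by Sherstov's pattern matrix method \cite{Sh}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\Delta^n$ for the probability simplex, and $\mathbf 1_U$ for the indicator vector of a set or a point. For a vector $r$ we put $r(U)=\sum_{i\in U}r_i$. For a sign vector $z$ we put $z_I=\prod_{i\in I}z_i$. The Euclidean norm is $|\cdot|$. All distributions on $\Delta^n$ have finite support.

\section{Preliminaries}

\subsection{Background on optimal transport}

Let $C$ be a non-negative $n\times n$ matrix. The cost $\W(r,c)$ is the minimum of $\langle C,X\rangle$ over non-negative matrices $X$ with row sums $r$ and column sums $c$. By duality,
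\[
\W(r,c)=\max_{\mu\in\mathbb R^n}\Psi(r,\mu,c),\qquad
\Psi(r,\mu,c)=\sum_i r_i\min_j(C_{ij}+\mu_j)-\langle\mu,c\rangle .
\]
A maximizer can be taken of the form $\mu_j=\max_i(-C_{ij}-\lambda_i)$, with $\|\mu\|_\infty\le\|C\|_\infty$.

We call a vector $\varphi$ \emph{$\Gamma$-Lipschitz} if $|\varphi_i-\varphi_j|\le\Gamma C_{ij}$ for all $i,j$. Every $1$-Lipschitz vector satisfies $\W(r,c)\ge\langle\varphi,r-c\rangle$.

For a distribution $P$ on $\Delta^n$ let $F_P(r)=\E_{\xi\sim P}\W(r,\xi)$. An \emph{$\eps$-barycenter} of $P$ is a point $r\in\Delta^n$ with $F_P(r)\le\min F_P+\eps$.

\subsection{Notation for kernel methods}

We normalize kernels by $\mathcal K(c,c)\le1$. Thus a kernel is given by a map $\Phi(c)=\mathcal K(\cdot,c)$ from $\Delta^n$ to the unit ball of a Hilbert space $\mathcal H$. It may depend on $C$ and $\eps$, and it need not be continuous or computable.

\paragraph{Saddle-point formulation.} The method of \cite{TGD} is based on the problem
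\begin{equation}\label{eq:saddle}
\min_{r\in\Delta^n}\ \sup_f\ \E_{\xi\sim P}\Psi(r,f(\xi),\xi).
\end{equation}
Here $f=(f_1,\dots,f_n)$ satisfies $\|f_j\|_{\mathcal H}\le R$ for all $j$, and $\|f(\xi)\|_\infty\le\|C\|_\infty$ almost surely. This set contains the feasible set of radius $R$ used in \cite{TGD}. Let $\Rad_\eps(C)$ be the infimum of those $R$ for which some kernel makes the value of \eqref{eq:saddle} at least $\min F_P-\eps$ for every $P$.

\paragraph{Mean embeddings.} A \emph{$T$-round method with tolerance $\zeta$} is a randomized procedure of the following kind. In round $j\in[T]$ it uses the previous answers to choose a kernel $\Phi_j$, and it receives a vector within distance $\zeta$ of $\E_P\Phi_j(\xi)$. At the end it outputs a point of $\Delta^n$. Its computation is unrestricted.

For one round we use a more direct quantity. Let $\Emb_\eps(C)$ be the infimum of $1/\zeta$ such that, for some kernel, any two distributions whose mean embeddings are within distance $\zeta$ have a common $\eps$-barycenter.

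\paragraph{The look-up table.} Split $\Delta^n$ into $\mathcal D$ cells so that
\begin{equation}\label{eq:cells}
|\langle\mu,c-c'\rangle|\le\eps/6
\end{equation}
whenever $c,c'$ share a cell and $\mu_j=\max_i(-C_{ij}-\lambda_i)$ for some $\lambda$. Let $\Phi(c)$ be the basis vector of the cell of $c$. On a cell, $\W(r,\cdot)$ varies by at most $\eps/6$, and a single potential is $\eps/3$-optimal. If two embeddings are within $\eps/(6\|C\|_\infty\sqrt{\mathcal D})$, then the two objectives differ by at most $\eps/2$ everywhere. Hence
\begin{equation}\label{eq:table}
\Rad_\eps(C)\le\|C\|_\infty\sqrt{\mathcal D},\qquad \Emb_\eps(C)\le6\|C\|_\infty\sqrt{\mathcal D}/\eps .
\end{equation}
If $\|C\|_\infty\le1$, an $\ell_1$-net gives $\mathcal D=(O(1)/\eps)^n$.

\section{Hiding the input of a flow network}

A \emph{network} is a digraph with arc capacities, a source $\src$ and a sink $\snk$. A \emph{cut} is a set of nodes that contains $\src$ but not $\snk$. Its capacity is that of the arcs leaving it. A \emph{flow} is any assignment of non-negative values to the arcs that respects the capacities. Its \emph{divergence} at a node is outflow minus inflow.

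In a \emph{switching network} in variables $w\in\{\pm1\}^N$, some arcs carry a label $[w_i=\sigma]$ and have capacity zero when the label is false. The \emph{load} is the largest total nominal capacity of the arcs that carry one label.

We say that $\Net'$ \emph{simulates} $\Net$ with offset $V$ if it contains the nodes of $\Net$ and two conditions hold.
\begin{itemize}
\item Every cut of $\Net$ extends, by adding new nodes, to a cut of $\Net'$ whose capacity is larger by exactly $V$.
\item For every flow in $\Net$ there is a flow in $\Net'$ whose divergence is the old one plus $V(\mathbf 1_\src-\mathbf 1_\snk)$, and is zero at the new nodes.
\end{itemize}
Simulations compose, and they increase the maximum flow value by $V$.

\begin{prop}\label{pr:hide}
For every $\delta\in(0,1)$ there is $c>0$ such that for all large $S$ there is a random encoding $a\mapsto w$ from $\{\pm1\}^S$ to $\{\pm1\}^N$, where $S\le N\le S^{1+\delta}$, with the following properties.
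\begin{enumerate}
\item The expectation of a monomial in $w$ of degree less than $S$ does not depend on $a$.
\item Let $\Net$ be a switching network in $a$ with $A$ labeled arcs and load $\Lambda$. These arcs can be replaced by at most $6A+S^{1+\delta}$ arcs of total capacity at most $\Lambda S^{1+\delta}$, giving a switching network $\Net'$ in $w$ of load at most $\Lambda S^\delta$. For every $a$, with probability at least $1-e^{-cS}$, the network $\Net'(w)$ simulates $\Net(a)$ with a constant offset. The replacement and the offset do not depend on the unlabeled arcs.
\end{enumerate}
\end{prop}

The proof occupies the next three subsections. One level of the encoding multiplies the degree needed to see a secret by a large constant $K$, while it multiplies capacities only by $40$. Each level also needs expensive auxiliary switches, but their cost is paid only once for many levels. All constants in this section depend only on $\delta$.

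\subsection{The gate and the wiring}

Fix an even $K$ with $K^{\delta/2}>40$. Let $\ell_0,\dots,\ell_K$ be the Lagrange basis for the points $t_j=(K+j)/(4K)\in[\frac14,\frac12]$. Put $\lambda_j=\ell_j(1/M)-\ell_j(0)$, where $M$ is a multiple of $4K$ so large that $\sum_j|\lambda_j|\le1$. Then
\[
\phi(1/M)-\phi(0)=\sum_j\lambda_j\phi(t_j)\qquad\text{whenever }\deg\phi\le K .
\]
Choose a positive integer $q$ for which all $q\lambda_j$ are integers, and form two lists.
\begin{itemize}
\item The \emph{on-list} has $q$ ones and, for each $\lambda_j<0$, $q|\lambda_j|$ copies of $Mt_j$.
\item The \emph{off-list} has $q$ zeros and, for each $\lambda_j>0$, $q\lambda_j$ copies of $Mt_j$.
\end{itemize}
The lists have the same length $q+q'$, with $q'\le q$, and the same first $K$ power sums. Put $m=2M(q+q')\le4Mq$ and $\eta_\gamma=(240m)^{-1/\gamma}$. We take $q\ge4$ so large that
\begin{equation}\label{eq:q}
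e^{-2q/3}\le\eta_{1/4}/(2m).
\end{equation}

An \emph{on-block} or \emph{off-block} is a random $M\times(q+q')$ sign matrix. The numbers of $-1$'s in its columns form the corresponding list in uniformly random order. Given these numbers, the columns are independent and uniform.

The \emph{gate with secret $b\in\{\pm1\}$} is a random vector $z\in\{\pm1\}^m$. It consists of two independent blocks indexed by $\sigma=\pm1$, where block $\sigma$ is on exactly when $\sigma=b$. Both are multiplied by one uniform random sign. The on-block has $q$ columns with a single minority entry, and we call these entries \emph{spikes}.

\begin{lemma}\label{le:gate}
We have $\E z_I=\alpha_I+b\beta_I$, where $\alpha_I=\beta_I=0$ for odd $|I|$, and $\beta_I=0$ for $|I|\le K$.
\end{lemma}
\begin{proof}
The random sign removes odd monomials. The mean of a product of $k$ entries of a column is a polynomial of degree at most $k$ in its number of $-1$'s. So the mean of a monomial of degree at most $K$ in a block is a symmetric polynomial of degree at most $K$ in the list. It is determined by the first $K$ power sums.
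\end{proof}

Fix $D$ such that
\begin{equation}\label{eq:D}
4\cdot40^D(mD+1)\le K^{D\delta/2}.
\end{equation}

\begin{lemma}\label{le:graph}
For every multiple $N$ of $m$ there is a simple $m$-regular bipartite graph on $N+N$ vertices with the following property. For $\gamma\in\{1/4,K^{-D}\}$, any $f\le\eta_\gamma N$ edges touch at least $(1-\gamma)f$ vertices.
\end{lemma}
\begin{proof}
Split each side into $m$ equal classes, and join each pair of opposite classes by an independent random perfect matching. Any $f\le N/(2m)$ given pairs are all edges with probability at most $(2m/N)^f$. The expected number of $f$-edge sets touching exactly $u\le(1-\gamma)f$ vertices is therefore at most
\[
(2eN/u)^u(eu)^f(2m/N)^f\le\bigl(30m(f/N)^\gamma\bigr)^f\le8^{-f}.
\]
The sum over $u$, $f$ and both values of $\gamma$ is less than $1$.
\end{proof}

We call the left vertices \emph{gates} and the right vertices \emph{masks}. Both are indexed by $[N]$. The $m$ edges at a gate are identified with the $m$ entries of a gate vector.

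\subsection{One stage of the encoding}

Let $w^0\in\{\pm1\}^N$ be given. Draw $w^1,\dots,w^D\in\{\pm1\}^N$ independently and uniformly. At each level $j\in[D]$, every gate $v$ independently draws a gate vector with secret $w^{j-1}_v$. This gives a sign $z^j_e$ to every edge $e$. Put
\[
h^j_e=z^j_e\,w^j_u,\qquad\text{where $u$ is the mask of $e$.}
\]
The output is $(h^1,\dots,h^D,w^D)$, of length $(mD+1)N$. Let $\eta=\eta_\gamma$ for $\gamma=K^{-D}$.

\begin{lemma}\label{le:degree}
The expectation of a monomial of degree $k\le\eta N$ in the output is a polynomial in $w^0$ of degree at most $k/K^D$.
\end{lemma}
\begin{proof}
Write the monomial as $w^D_{A_D}\prod_jh^j_{I_j}$. Average over the gate vectors and expand by Lemma~\ref{le:gate}. A term of the expansion is specified by the sets $A_{j-1}$ of gates at level $j$ that contribute their $\beta$-part. It depends on $w^0$ through $w^0_{A_0}$.

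Consider a term that is non-zero after averaging over $w^1,\dots,w^D$. In the edge set $I_j$, every gate has even degree, and the gates of $A_{j-1}$ have degree at least $K+2$. The masks of odd degree are exactly those of $A_j$. Hence $I_j$ touches at most $(|I_j|-K|A_{j-1}|)/2$ gates and at most $(|I_j|+|A_j|)/2$ masks. Lemma~\ref{le:graph} gives
\[
K|A_{j-1}|\le|A_j|+2K^{-D}|I_j| .
\]
Iterating, we obtain $|A_0|\le K^{-D}\bigl(|A_D|+\sum_j|I_j|\bigr)$.
\end{proof}

\begin{lemma}\label{le:spikes}
For every $w^0$, with probability at least $1-De^{-\Omega(N)}$, the following holds at every level. One can discard at most two spikes of each gate so that each mask meets at most $4q$ of the remaining spikes.
\end{lemma}
\begin{proof}
Fix a level and condition on its secrets. An edge is a spike with probability at most $2q/m$, and the edges at a mask belong to distinct gates. By the Chernoff bound, a mask meets more than $4q$ spikes with probability at most $e^{-2q/3}$. One gate affects $m$ masks. So by \eqref{eq:q} and the bounded differences inequality, there are at most $\eta_{1/4}N/m$ such masks with probability $1-e^{-\Omega(N)}$.

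The spikes at these masks then form a set of at most $\eta_{1/4}N$ edges. By Lemma~\ref{le:graph}, each of its non-empty subsets has average degree at most $8/3$, and so has a vertex of degree $1$ or $2$. Repeatedly choose such a vertex, assign its edges to it, and remove them. Every vertex is assigned at most two edges. Discard the edges assigned to gates.
\end{proof}

\subsection{Decoding by flows}

\begin{lemma}\label{le:decode}
In a switching network in $w^0$ with $A$ labeled arcs and load $\Lambda$, the labeled arcs can be replaced by $6A+O(N)$ arcs of total capacity $O(N\Lambda)$. The result is a switching network in the output of the stage, with load at most $4\cdot40^D\Lambda$. On the event of Lemma~\ref{le:spikes}, it simulates the original network with a constant offset.
\end{lemma}
\begin{proof}
\emph{Moving the labels to the source and the sink.} For each label $L$ create two \emph{hubs} $L^+$, $L^-$. Add arcs $\src\to L^+$ and $L^-\to\snk$ of capacity $2\Lambda$, labeled $L$. Replace each arc $e=(u,v)$ of capacity $\kappa$ and label $L$ by six unlabeled arcs of capacity $\kappa$:
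\[
u\to e^-,\quad e^+\to e^-,\quad e^+\to v,\quad L^+\to e^+,\quad e^-\to L^-,\quad(\neg L)^+\to\snk .
\]
To extend a cut, include $L^+$ for true labels and $L^-$ for false ones. If the label of $e$ is false, include $e^-$ but not $e^+$. If it is true, include $e^-$ when $u$ is in the cut, and $e^+$ when both $u$ and $v$ are. In each case the capacity grows by $\kappa$.

To extend a flow with value $\phi$ on $e$, put $\phi,\kappa-\phi,\phi,\kappa,\kappa,0$ on the six arcs if $L$ is true. If $L$ is false, put $\kappa$ on the last arc only. The hub arcs can carry these amounts. So this is a simulation with a constant offset.

\emph{One level.} Suppose that $w^{j-1}$ occurs only on hub arcs, which have capacity $\Lambda'$. Create hubs for the labels of $w^j$, with capacity $40\Lambda'$. Put $\kappa=2\Lambda'/q$ and $\vartheta=\kappa(q+2q')$. For $L=[w^{j-1}_v=\sigma]$, replace the arc $\src\to L^+$ by the following structure on block $\sigma$ of gate $v$.
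\begin{itemize}
\item A \emph{collector} has an arc of capacity $\Lambda'$ to $L^+$ and an arc of capacity $\vartheta$ to $\snk$.
\item For each column and each sign $\tau$, a \emph{detector} has an arc of capacity $\kappa$ to the collector.
\item For each entry $e$ of that column, with mask $u$, and each sign $\rho$, the detector receives an arc of capacity $\kappa$ from the hub $[w^j_u=\rho]^+$. This arc is labeled $[h^j_e=\rho\tau]$.
\end{itemize}
An entry $e$ joins a true hub to the detector by an arc with a true label exactly when $z^j_e=\tau$. We then say that $e$ \emph{feeds} the detector. In every block, exactly $q+2q'$ detectors are fed by at least $M/4$ entries. In an off-block no other detector is fed. In an on-block each spike feeds one further detector.

To extend a cut, add the true new hubs, the fed detectors, and the collectors of on-blocks. An off-block contributes $\vartheta$, through the arcs into its collector. An on-block contributes $\vartheta$, plus $\Lambda'$ if $L^+$ is outside the cut. Thus each block adds exactly $\vartheta$ to the old capacity.

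To extend a flow, let each of the $q+2q'$ detectors above draw $\kappa$, split equally among the entries that feed it. The collector forwards the total $\vartheta$ to $\snk$. The old flow on $\src\to L^+$ is at most $\Lambda'$, and it vanishes unless the block is on. Draw it through the remaining spikes, of which there are at least $q-2\ge q/2$, taking at most $\kappa$ through each. The true hub of a mask then supplies at most
\[
m\cdot4\kappa/M+4q\kappa\le20q\kappa=40\Lambda' .
\]
So we have a simulation with offset $2N\vartheta$.

The definition of simulation is symmetric under reversing all arcs and exchanging $\src$ with $\snk$. We replace the arcs $L^-\to\snk$ by the mirror image of the same structure, with the same variables.

After $D$ levels, a label of $w^D$ is carried by two arcs of capacity $2\cdot40^D\Lambda$. A label of $h^j$ is carried by four arcs of capacity at most $40^{j-1}\Lambda$. The stated bounds follow.
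\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:hide}]
Pad $a$ to a length $N_0<S+m$ that is divisible by $m$. Apply $s=\lceil\log S/\log K^D\rceil$ stages in succession, obtaining lengths $N_i=(mD+1)^iN_0$.

By Lemma~\ref{le:degree}, after $i$ stages the moments of degree less than $k_i$ do not depend on $a$, where $k_0=1$ and $k_{i+1}=\min(K^Dk_i,\eta N_i)$. Since $K^D\ge mD+1$, we have $k_s=\min(K^{Ds},\eta N_{s-1})$. This is at least $S$ when $S$ is large.

Apply Lemma~\ref{le:decode} at each stage. By \eqref{eq:D}, the product of the growth factors of the length and of the load is $O(S^{\delta/2})$. The sizes and capacities added by the stages are bounded by geometric series, which gives the bounds in part 2. The failure probability is at most $sDe^{-\Omega(S)}$.
\end{proof}

\subsection{Adding a key}

A \emph{key} is a string $x=(x_{i,\iota})\in\{\pm1\}^{2N}$, indexed by $i\in[N]$ and $\iota=\pm1$. Given $w$, draw $y=(\iota_i,\varsigma_i)_{i\in[N]}\in\{\pm1\}^{2N}$ uniformly subject to $w_i=\varsigma_ix_{i,\iota_i}$ for all $i$. If $w$ is the encoding of $a$, we write $y=\Enc(x;a)$.

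In a network, we replace an arc labeled $[w_i=\sigma]$ by four parallel paths of the same capacity, one for each pair of signs $(\iota,\varsigma)$. Each path has three arcs, labeled $[\iota_i=\iota]$, $[\varsigma_i=\varsigma]$ and $[x_{i,\iota}=\sigma\varsigma]$. This is a simulation with offset $0$. It changes the size and the load by constant factors.

The next lemma is the spectral computation behind the pattern matrix method \cite{Sh}.

\begin{lemma}\label{le:key}
Suppose that two laws of $w$ agree on all monomials of degree less than $k$. Let $Q_x$ and $Q'_x$ be the resulting laws of $y$. If $x$ is uniform, then every map $\Phi$ into the unit ball of a Hilbert space satisfies
\[
\E_x\bigl\|\E_{Q_x}\Phi(y)-\E_{Q_x'}\Phi(y)\bigr\|^2\le4\cdot2^{-k}.
\]
\end{lemma}
\begin{proof}
Put $\omega_{i,\iota}(y)=\sqrt2\,\varsigma_i\mathbf 1[\iota_i=\iota]$. The density of $Q_x$ with respect to the uniform law is
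\[
\sum_I(\E w_I)\prod_{i\in I}\varsigma_ix_{i,\iota_i}
=\sum_I\ \sum_{\epsilon\in\{\pm1\}^I}2^{-|I|/2}(\E w_I)\prod_{i\in I}x_{i,\epsilon_i}\prod_{i\in I}\omega_{i,\epsilon_i}(y).
\]
The products of the $x$'s are orthonormal, and so are the products of the $\omega$'s. Hence the difference of the two densities is the kernel of an $L^2$ operator of norm at most $2\cdot2^{-k/2}$. Apply it to each coordinate of $\Phi$.
\end{proof}

\section{Lower bounds}

\subsection{From networks to transport problems}\label{sec:transport}

We use a classical reduction \cite{Wa}. Consider a network with \emph{supplies} at its nodes that sum to zero. A flow is \emph{feasible} if its divergence equals the supplies. Each arc is unlabeled, labeled by a key bit, or labeled by a bit of $y$.

First we remove the capacities. Replace an arc $e=(u,v)$ of current capacity $\kappa$ by uncapacitated arcs $u\to e^-$, $e^+\to e^-$, $e^+\to v$. Put supply $\kappa$ at $e^+$ and $-\kappa$ at $e^-$. The feasible flows of the two networks correspond to each other.

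Call a set of nodes \emph{closed} if no arc leaves it. Any set $U$ of old nodes extends to a closed set: add $e^-$ when $u\in U$, and add $e^+$ when $u,v\in U$. The supply of this closed set is the supply of $U$ minus the capacity leaving $U$.

Write the supplies of the uncapacitated digraph as $\sigma=\sigma^x+\sigma^y$, where $\sigma^y$ is the part that comes from arcs labeled by $y$. Let $m_v$ be the maximum of $|\sigma_v^x|+|\sigma_v^y|$ over all inputs. Let $M_e$ be twice an upper bound on the feasible flow through the arc $e$, for instance twice the nominal capacity of the arc it came from.

The \emph{rows} of the transport problem are the nodes and the arcs. The \emph{columns} are the nodes. Their masses are
\[
r_v=m_v+\sigma^x_v,\qquad r_e=M_e,\qquad c_v=m_v-\sigma^y_v+\sum_{e\text{ leaving }v}M_e .
\]
Thus $r$ depends only on the keys, and $c$ depends only on $y$. The \emph{admissible} pairs join a node to itself and an arc to either of its ends. We need two facts, both immediate from the definitions.
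\begin{itemize}
\item[(T1)] A feasible flow $\phi$ gives a plan on admissible pairs. The row $e$ sends $\phi_e$ to its head and the rest to its tail.
\item[(T2)] Let $U$ be closed, and let $\widehat U$ consist of $U$ and the arcs with tails in $U$. The rows in $\widehat U$ are admissible only for columns in $U$, and $r(\widehat U)-c(U)=\sigma(U)$.
\end{itemize}

\subsection{Adaptive kernels}

\begin{theorem}\label{th:rounds}
Fix $T\ge1$ and $\delta\in(0,1)$. For all large $n$ there is a metric $C$ on $n$ points, with $\|C\|_\infty=1$, such that the following holds. For every $T$-round method with tolerance $\exp(-n^{1-\delta})$ there are a distribution $P$ and valid answers on which the method outputs an $n^{-\delta}$-barycenter with probability at most $1/100$.
\end{theorem}

\begin{remark}
The look-up table succeeds in one round with tolerance $\exp(-O(n\log n))$. At the other extreme, mirror descent needs only tolerance of order $\eps/\sqrt n$, but it uses $O(\eps^{-2}\log n)$ rounds. Its feature $\Phi_j(c)$ is a rescaled subgradient of $\W(\cdot,c)$ at the current iterate. So the efficiency of mirror descent depends on recomputing the features an unbounded number of times.
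\end{remark}

\begin{proof}
We construct a distribution whose barycenter spells out keys $x_0,\dots,x_T$. Each key is encrypted under all the previous ones, so that one round removes only one layer.

Let $S=\lceil n^{1-\delta/2}\rceil$. We use Proposition~\ref{pr:hide} with a small parameter $\delta'$ chosen below. Put $S_T=S$. For $t=T,\dots,1$, let $\Enc_t$ be the keyed encoding of strings of length $S_t$, and let $S_{t-1}$ be the common length of its key and its output. Take $x_t\in\{\pm1\}^{S_t}$.

\emph{The networks.} We build networks $\Net_T,\dots,\Net_1$ in this order, together with a vector $r^*$ of row masses. Let $J_T$ be a set of $2S$ special rows $(i,\pm)$, with masses $\mathbf 1[x_{T,i}=\pm1]$. For $1\le t<T$, let $J_t$ consist of the rows $e^\pm$ of all arcs labeled by $x_t$ in $\Net_{t+1},\dots,\Net_T$. Each mass $r_i^*$ with $i\in J_t$ depends on one bit of $x_t$, and the total $r^*(J_t)$ is constant.

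To build $\Net_t$, start from nodes $\src$, $\snk$ and $o_i$ for $i\in J_t$. Join $o_i$ to $\snk$ by two labeled arcs, so that the available capacity is $r^*_i(x_t)$. Apply Proposition~\ref{pr:hide} and add a key, $t$ times in succession. Arcs labeled by keys are treated as unlabeled. The result is a network in $x_0,\dots,x_{t-1}$ and
\begin{equation}\label{eq:onion}
y=\Enc_1\bigl(x_0;\Enc_2(x_1;\dots\Enc_t(x_{t-1};x_t)\dots)\bigr).
\end{equation}
With probability $1-e^{-\Omega(S)}$ it simulates the starting network with a constant offset $V_t$. We then call $y$ \emph{good}.

Put supplies $r_i^*$ at $o_i$, $V_t$ at $\src$, and $-V_t-r^*(J_t)$ at $\snk$. For good $y$ there is a feasible flow. Moreover, for every $I\subseteq J_t$ the cut $\{\src\}\cup\{o_i:i\in I\}$ extends to a closed set of supply zero.

Apply Section~\ref{sec:transport} with one change. The supply at $o_i$ is not added to the row $o_i$. Instead, the existing row $i\in J_t$ is made admissible for the column $o_i$.

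When all networks are built, let $J_0$ be the set of all rows outside $J_1\cup\dots\cup J_T$. Their masses depend only on $x_0$. The rows created for $\Net_t$ lie in $J_0\cup\dots\cup J_{t-1}$.

\emph{The distribution.} For $t\ge1$, a measure of type $t$ consists of the columns of $\Net_t$, with $y$ drawn from \eqref{eq:onion}, and one spare column. The spare column is admissible for all rows outside $\Net_t$ and $J_t$, and it has their total mass, which is constant. So this measure is a function of $y$ alone.

A measure of type $0$ has, for each $i\in J_0$, a column of mass $r_i^*$ that is admissible only for row $i$. It also has a spare column for all other rows.

Divide all masses by their total $Z$. The support consists of all rows and four separate copies of all columns. The distance is $1/2$ for admissible pairs and $1$ for all other pairs of distinct points, which defines a metric. Under $P$, the type and the copy are uniform.

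The number of points and $Z$ are both at most $S^{1+O(\delta')}$, with a constant depending on $T$. Choose $\delta'$ so that they are at most $S^{1+\delta/4}\le n$. Add unused points to reach $n$.

\emph{A barycenter reveals $x_T$.} By (T1), $F_P(r^*)\le1/2+e^{-\Omega(S)}$. Let $r$ be an $n^{-\delta}$-barycenter. For an optimal plan from $r$ to $\xi$, let $\nu$ be the mass on non-admissible pairs, and let $\nu'$ be the part of it that stays in place. The plan costs $1/2+\nu/2-\nu'$. All the mass of $r$ on column points counts towards $\nu$, and only the mass on the chosen copy can stay in place. Hence $\E\nu'\le\E\nu/4$, and so $\E\nu=O(n^{-\delta})$. In particular, each type has a good measure for which $\nu=O(n^{-\delta})$.

Let $\epsilon_t$ be the $\ell_1$ norm of $r-r^*$ on $J_0\cup\dots\cup J_t$, with $\epsilon_{-1}=0$. Take such a measure of type $t$. By (T2), applied to the closed sets above,
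\[
(r-r^*)(I)\le\nu+\epsilon_{t-1}\qquad\text{for all }I\subseteq J_t .
\]
The columns of $\Net_t$ are admissible only for the rows of $\Net_t$ and $J_t$, so also
\[
(r^*-r)(J_t)\le\nu+\epsilon_{t-1}.
\]
Both inequalities are immediate for $t=0$. They give $\epsilon_t\le4\epsilon_{t-1}+3\nu$, and therefore $\epsilon_T=O(n^{-\delta})=o(S/Z)$. Comparing $r_{(i,+)}$ with $r_{(i,-)}$ thus recovers all but $o(S)$ bits of $x_T$.

\emph{The method does not learn $x_T$.} Let the keys be independent and uniform. Let $P^j$ be the distribution $P$ with $x_j,\dots,x_T$ replaced by all-ones strings. Consider the run in which round $j$ is answered by $\E_{P^j}\Phi_j$. In this run, $\Phi_j$ depends only on $x_0,\dots,x_{j-2}$ and the coins of the method. The output is independent of $x_T$, so it is an $n^{-\delta}$-barycenter of $P$ with probability $o(1)$.

It remains to check that these answers are valid. Types $t<j$ have the same law under $P$ and $P^j$. For $t\ge j$, fix the coins and all keys except $x_{j-1}$. Average $\Phi_j$ over the copy and over the outer $j-1$ layers of \eqref{eq:onion}. This gives a fixed function of $\Enc_j(x_{j-1};a)$ with values in the unit ball. Under both $P$ and $P^j$, the law of the inner string $a$ does not depend on $x_{j-1}$. Lemma~\ref{le:key} and convexity give
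\[
\E\|\E_P\Phi_j-\E_{P^j}\Phi_j\|^2\le4\cdot2^{-S}.
\]
With probability $1-o(1)$, all $T$ errors are thus at most $2^{-S/4}\le\exp(-n^{1-\delta})$. Give these answers whenever they are valid, and exact answers otherwise. The success probability, averaged over the keys, is $o(1)$. Hence it is $o(1)$ for some choice of the keys.
\end{proof}

\subsection{Euclidean costs}

For a finite set $X\subset[0,1]^d$, let $C_X$ be the matrix of the costs $|x-y|^p$.

\begin{theorem}\label{th:euclid}
Fix $d$ and $1\le p\le2$, and let $\mathcal C$ stand for either $\Emb$ or $\Rad$. As $\eps\to0$, the following holds.
\begin{enumerate}
\item For $d\ge4$,
\[
\sup_X\ \log\mathcal C_\eps(C_X)=\eps^{-d/p+o(1)} .
\]
The lower bound holds also for $d=3$.
\item For $d\ge3$ there is a regular grid $X$ with $\log\mathcal C_\eps(C_X)\ge\eps^{-d/(2p-1)+o(1)}$. For $d=2$ there is a regular grid with $\log\mathcal C_\eps(C_X)=\Omega(\eps^{-1/10})$.
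\end{enumerate}
\end{theorem}

\begin{remark}
The total complexity of Kernel Mirror Descent in \cite{TGD} contains the fourth power of the radius. All supports below have size polynomial in $1/\eps$. So no choice of kernel makes that bound polynomial in $n$ and $1/\eps$, even for planar images with the quadratic cost. The assumption $\xi>0$ of \cite{TGD} does not help. Mixing all our measures with a tiny multiple of the uniform one leaves the proof unchanged.
\end{remark}

\begin{proof}
\emph{Step 1: the upper bound.} For $d\ge4$, the empirical measure of $k$ independent points from any law on the cube integrates all convex $1$-Lipschitz functions with expected uniform error $O(k^{-2/d}\log k)$. This follows from Bronshtein's entropy bound and chaining; see the proof of Theorem~2 in \cite{Ch}.

As in \cite{MNW}, we smooth the cost. Replacing $|z|^p$ by $(|z|^2+u^2)^{p/2}$ changes a potential by at most $u^p$. The smoothed potential, as a function of $y$, becomes convex and $O(u^{p-2})$-Lipschitz after adding $pu^{p-2}|y|^2/2$. Take $u^p$ to be a small multiple of $\eps$. Then every $c$ has an empirical measure with $k=\eps^{-d/p-o(1)}$ atoms that integrates all potentials to within $\eps/24$.

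Round the atoms to a grid whose mesh is a small multiple of $\eps$, and group the measures $c$ by the result. This gives \eqref{eq:cells} with $\log\mathcal D=O(k\log(1/\eps))$. Now apply \eqref{eq:table}.

\emph{Step 2: a self-similar network.} Let $d\ge3$. Fix a small $\delta$ and a large integer $H$, and let $S\to\infty$. Exponents written as $O(1)$ depend only on $d$.

Apply Proposition~\ref{pr:hide} to $S$ parallel unit arcs labeled $[a_i=\sigma]$, with $a=(b,\dots,b)$. We obtain a network with $A=O(S^{1+\delta})$ arcs and total capacity at most $S^{1+\delta}$. Its maximum flow value is $V+S\cdot\mathbf 1[b=\sigma]$, except with probability $e^{-cS}$.

Add supplies $V$ at $\src$ and $-V$ at $\snk$. Add two \emph{terminals} $u,v$ and arcs $u\to\src$, $\snk\to v$ of capacity $S$. Scale everything by $\kappa/S$. The resulting \emph{element} can carry from $u$ to $v$ exactly the same amounts as an arc of capacity $\kappa$ labeled $[b=\sigma]$.

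At depth $0$ take an element with $\kappa=1$ and $\sigma=+1$. Put supplies $1$ at $u$ and $-1$ at $v$, and add an uncapacitated \emph{bypass} arc from $u$ to $v$. Subdivide each labeled arc into three, and replace the middle part by an element for its label. The variables are encoded independently, and all elements for one variable use the same encoding. Continue down to depth $H-1$, and then add a key $x$.

The two laws of the final string $w$, for $b=\pm1$, agree on monomials of degree less than
\[
k=S^H .
\]
Indeed, such a monomial has degree at least $S^{H-1}$ in the descendants of fewer than $S$ top-level variables. By induction, its conditional mean depends only on those variables.

Call $y$ \emph{good} if all the simulations succeed. This fails with probability $e^{-\Omega(S)}$. For good $y$, the least feasible flow through the bypass is $0$ if $b=+1$, and $1$ if $b=-1$. The total capacity of all elements is $O(S^{\delta H})$.

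Remove the capacities as in Section~\ref{sec:transport}. Replace each node of degree above $3$ by a directed path. Along this path come first the incoming arcs, then the supply, and then the outgoing arcs. Each element now has $O(A)$ nodes of its own, all of degree at most $3$. The flow on each of its arcs is at most a constant times its total capacity.

\emph{Step 3: drawing the network.} Let $B=\lceil A^{1/d}\rceil$. Each element occupies a cube, starting with $[0,1]^d$. Divide the cube into $B^d$ equal cells, and give the children of the element the central thirds of distinct cells. The terminals of a child are the centers of two opposite faces of its cube.

Take a coarse lattice with $A^{O(1)}$ points per side that contains the corners and terminals of these cubes. Place the other nodes of the element at lattice points, several steps away from each other, from the boundary and from the children. Route each arc along a simple lattice path that avoids the other nodes. Except at terminals, the path also avoids the boundary and the children. Arcs at one node leave it in different directions, but the paths may intersect elsewhere.

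To separate the paths, refine the lattice by a factor equal to $20$ times their number. Shift the $i$-th path by $i$ fine steps in every coordinate. At each of its points, at least $d-1$ coordinates are congruent to $i$ modulo the coarse step. Since $2(d-1)>d$, the shifted paths are disjoint. To reattach a path to an end node, follow the original direction for a quarter of a coarse step, and then move orthogonally onto the shifted path. These pieces are disjoint for different directions, and no other path comes near the node.

We regard every lattice edge of the drawing as an arc. The arcs at depth $j$ are edges of $h_j\mathbb Z^d$, where $h_j=(3B)^{-j}A^{-O(1)}$, and these lattices are nested. Put $h=h_{H-1}$. We place the row of an arc at its midpoint. The total mass $Z$ and the step $h$ satisfy
\begin{equation}\label{eq:sizes}
Z\le S^{\delta H+O(1)},\qquad 1/h\le S^{(1+\delta)H/d+O(1)} .
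\end{equation}

Consider the midpoint of an arc at depth $j$. It lies outside all cubes of depth $j+1$. These cubes have corners in $h_j\mathbb Z^d$, so it is at distance at least $h_j/2$ from each of them. Every node either lies in $h_j\mathbb Z^d$, or lies inside such a cube at distance at least $h$ from its boundary. Every midpoint lies in $(h_j/2)\mathbb Z^d$ or in such a cube. Consequently:
\begin{itemize}
\item the two ends of the arc are at distance $h_j/2$ from its midpoint;
\item all other nodes are at distance at least $(h_j+h)/2$;
\item all other midpoints are at distance at least $h_j/2$.
\end{itemize}

\emph{Step 4: subgradients.} We treat two supports at once. The \emph{sparse} support consists of all nodes and midpoints. The \emph{full} support is the grid $(h/2)\mathbb Z^d\cap[0,1]^d$.

Let $g_i$ be the least cost from the point $i$ to a node, and put $\Delta=(h/2)^p$. An admissible pair in row $i$ costs $g_i$, and every other node costs at least $g_i+\Delta$.

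Let $e_*$ be an inner arc of the bypass. We give it the mass $M_{e_*}=1$, which suffices for (T1). Divide all masses by $Z$, and put $\theta=1/Z$. Call the resulting measures $r^0$ and $c_y$.

Let $r^1$ be $r^0$ with the mass of $e_*$ moved to a point $v_*$. In the sparse case $v_*$ is the tail of $e_*$. In the full case it is the grid neighbor of $e_*$ towards the tail. In both cases, from $v_*$ the tail is cheaper by at least $\Delta$ than any other node. Also, $\rho=C_{e_*v_*}$ is the least cost from $e_*$ or from $v_*$ to another point of the support.

Let $Q_b$ be the law of $c_y$ given $x$ and $b$, and let $G_b(r)=\E_{Q_b}\W(r,\xi)$. We write $\gtrsim$ for an inequality that holds up to an additive $e^{-\Omega(S)}$.

We always have $\W(r,c_y)\ge\langle g,r\rangle$. For good $y$, (T1) gives equality at $r^0$. If $b=+1$, it also gives equality at $r^1$.

Now let $b=-1$, with $y$ good. No feasible flow puts less than $1$ on $e_*$. By Gale's theorem \cite{Ga}, supplies are feasible unless some set of nodes has more supply than outgoing capacity. Hence there is a set $U$ of supply at least $1$ whose only outgoing arc is $e_*$. Let $\widehat U$ consist of $U$, the point $v_*$, and the arcs other than $e_*$ with tails in $U$. Then $r^0(\widehat U)\ge c_y(U)$. Any mass that moves from $\widehat U$ to a node outside $U$ pays an extra $\Delta$. Therefore
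\[
\W(r,c_y)\ge\langle g,r\rangle+\Delta\,(r-r^0)(\widehat U)\qquad\text{for all }r .
\]

Let $\pi$ be the conditional mean of $\mathbf 1_{\widehat U}$ over good $y$, so that $\pi_{v_*}=1$ and $\pi_{e_*}=0$. Put $\varphi^+=g$ and $\varphi^-=g+\Delta\pi$. We have shown that
\begin{equation}\label{eq:subgrad}
G_+(r)\gtrsim G_+(r^1)+\langle\varphi^+,r-r^1\rangle,\qquad
G_-(r)\gtrsim G_-(r^0)+\langle\varphi^-,r-r^0\rangle .
\end{equation}
Both vectors $\varphi^\pm$ are $\Gamma$-Lipschitz for some $\Gamma\ge2$. In the sparse case we can take $\Gamma=2$, because $0\le g_i\le\min_{j\ne i}C_{ij}$. In the full case we can take $\Gamma=O(h^{1-p})$, because $g$ is Lipschitz for the Euclidean distance. Set
\[
\tau=\frac1{5\Gamma},\qquad \eps=\frac{\tau\Delta\theta}{10}.
\]

\emph{Step 5: mean embeddings.} Let $\psi=\frac\rho2(\mathbf 1_{e_*}-\mathbf 1_{v_*})$. Write $\varphi^b=s_b\psi+\chi^b$, where $\chi^b$ takes equal values at $e_*$ and $v_*$. Then $|s_b|\le\Gamma$, $s_+-s_-=\Delta/\rho$, and $\chi^b$ is $2\Gamma$-Lipschitz. Define
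\[
P_b=\alpha_0\delta_{r^0}+\alpha_1\delta_{r^1}+\tau Q_b,\qquad
\alpha_0+\alpha_1=1-\tau,\qquad \alpha_0-\alpha_1=\tau\,\frac{s_++s_-}2 .
\]
The vector $\chi=-\tau\chi^b/(1-\tau)$ is $\frac12$-Lipschitz. By the minimality of $\rho$, the vectors $\chi\pm\psi$ are $1$-Lipschitz. Hence
\[
\W(r,r^0)\ge\langle\chi-\psi,r-r^0\rangle,\qquad \W(r,r^1)\ge\langle\chi+\psi,r-r^1\rangle ,
\]
with equality at $r=r^0$ and at $r=r^1$.

Add these inequalities to \eqref{eq:subgrad}, with the weights of $P_b$. The $\chi$-terms cancel, and the remaining slope is $(\alpha_1-\alpha_0+\tau s_b)\psi$. Thus
\[
F_{P_+}(r)-F_{P_+}(r^1)\gtrsim\frac{\tau\Delta}{2\rho}\langle\psi,r-r^1\rangle,\qquad
F_{P_-}(r)-F_{P_-}(r^0)\gtrsim\frac{\tau\Delta}{2\rho}\langle\psi,r^0-r\rangle .
\]
The right-hand sides sum to $\tau\Delta\theta/2=5\eps$. So $P_+$ and $P_-$ have no common $\eps$-barycenter.

For any kernel, Lemma~\ref{le:key} provides a key $x$ for which their mean embeddings are within $2^{1-k/2}$. Hence $\Emb_\eps\ge2^{k/2-1}$.

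\emph{Step 6: the saddle-point problem.} Let $P=(1-\tau)\delta_{r^1}+\frac\tau2(Q_++Q_-)$ and $\beta=\langle g,r^1\rangle$. By Step 4,
\[
G_+(r)+G_-(r)\gtrsim2\beta+\Delta\theta+\langle\varphi^++\varphi^-,r-r^1\rangle .
\]
The linear term is at least $-2\Gamma\W(r,r^1)$. Since $\tau\Gamma\le1-\tau$, we obtain $\min F_P\gtrsim\tau\beta+5\eps$.

We now bound \eqref{eq:saddle} from above by taking $r=r^1$. The atom at $r^1$ contributes at most $\W(r^1,r^1)=0$. For a row $i$ of $r^1$ define a node $j(i)$ as follows. It is $i$ itself for a node, the tail for an arc, and the tail of $e_*$ for $i=v_*$. Put
\[
\ell(\mu,c)=\beta+\sum_ir^1_i\mu_{j(i)}-\langle\mu,c\rangle,\qquad
z_{ij}=C_{ij}+\mu_j-\min_{j'}(C_{ij'}+\mu_{j'})\ge0 .
\]
Writing $\Psi=\Psi(r^1,\mu,c_y)$, we have $\ell-\Psi=\sum_ir_i^1z_{i,j(i)}\ge0$.

For good $y$ and $b=+1$, the plan $Y$ from (T1) costs $\beta$. It sends at least half of each row $i$ to $j(i)$. Therefore
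\[
\beta-\Psi=\sum_{i,j}Y_{ij}z_{ij}\ge(\ell-\Psi)/2,\qquad\text{that is,}\qquad\Psi\le2\beta-\ell .
\]
Substitute $\mu=f(\xi)$, which is bounded. It follows that
\[
2\beta+\E_{Q_-}\ell-\E_{Q_+}\ell\gtrsim\E_{Q_+}\Psi+\E_{Q_-}\Psi .
\]
The function $\ell(f(c),c)-\beta$ is a linear functional, of norm at most $2R\sqrt n$, of the feature map
\[
2^{-1/2}\bigl(\Phi(c),c_1\Phi(c),\dots,c_n\Phi(c)\bigr),
\]
which takes values in a unit ball. Choose $x$ by Lemma~\ref{le:key} for this map. Then $|\E_{Q_-}\ell-\E_{Q_+}\ell|\le4R\sqrt n\,2^{-k/2}$ for all feasible $f$ simultaneously. If $R\le2^{k/4}$, the value of \eqref{eq:saddle} is thus at most $\tau\beta+o(\eps)$. Hence $\Rad_\eps\ge2^{k/4}$.

\emph{Step 7: the exponents.} We have proved that $\log\mathcal C_\eps=\Omega(S^H)$. Here $\eps=\Omega(h^{p'}/Z)$, where $p'=p$ for the sparse support and $p'=2p-1$ for the full one. By \eqref{eq:sizes},
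\[
1/\eps\le(S^H)^{(1+\delta)p'/d+\delta+O(1)/H}.
\]
The integer $S$ is arbitrary and $\mathcal C_\eps$ is non-increasing in $\eps$. Since $\delta$ and $1/H$ are arbitrarily small, the lower bounds for $d\ge3$ follow.

For $d=2$, let $k$ be a power of two. The recursive formula for parity gives a series-parallel network with $k^2$ labeled unit arcs that conducts exactly when $w_1\cdots w_k=1$. Put it in series with a unit arc, and use it as the only element. Let $w$ be uniform subject to $w_1\cdots w_k=b$. The two laws agree on monomials of degree less than $k$, and every $y$ is good.

The key, the bypass and the removal of capacities preserve planarity. So does the splitting of nodes, because the incoming arcs are consecutive around each node. A planar graph with $O(k^2)$ nodes of degree at most $3$ can be drawn with disjoint lattice paths in a square of side $O(k^2)$ \cite{TT}. All flows are at most $1$, so $Z=O(k^4)$ and $1/h=O(k^2)$. Steps 4--6 now apply without error terms to the full support, with $\eps=\Omega(h^3/Z)=\Omega(k^{-10})$.
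\end{proof}

\section{Conclusion}

We have shown that, in the worst case, the transport problems inside the population barycenter problem cannot be replaced by a kernel model. For a single kernel and Euclidean costs in dimension $d\ge4$, the look-up table already has the optimal exponent $d/p$. For general metrics it remains nearly optimal even against any constant number of adaptively chosen mean embeddings. These bounds do not exclude good kernels for special families of measures, such as those in the experiments of \cite{TGD}.

Several questions remain open. Our exponents are not known to be sharp on regular grids when $p>1$, or in the plane. Theorem~\ref{th:rounds} uses a general metric rather than a cost in fixed dimension. Finally, the number of rounds needed with polynomial tolerance is unbounded and at most $O(\eps^{-2}\log n)$, and we do not know its order.

\end{document}
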